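\documentclass[11pt]{article}

\usepackage[margin=0.8in]{geometry}
\usepackage{mathtools,amssymb,amsthm,mathrsfs}
\usepackage{enumitem,booktabs,adjustbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Norm}[1]{\left\Vert#1\right\Vert}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{Minimum Width for Sobolev Approximation by Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Deep ReLU networks of bounded width can approximate any continuous function of $d$ variables, and the least sufficient width is known in $L^p$ and in the uniform norm. The constructions behind these results do not approximate derivatives. Recent work on log-Barron spaces gives a dimension-independent $H^1$ rate at width $d+4$ and asks how far this width can be reduced. We determine the minimum width for universal approximation in $W^{1,p}$, for every $d$ and every $1\le p<\infty$. It is $d$ if $\max\{p,2\}\le\lfloor d/2\rfloor$, and it is $d+1$ otherwise. In particular, width $d$ is universal in $H^1$ exactly when $d\ge4$. The threshold is topological: linked spheres obstruct approximation above it, and a Morse-theoretic construction succeeds up to and including the critical exponent. We also determine the least width that avoids the curse of dimensionality. At width $d$ and depth $m$, the $H^1$ error for a cubic polynomial can be at least of order $m^{-8/d}$. At width $d+1$, functions in any Barron space of order greater than one are approximated at an algebraic rate whose exponent and constant do not depend on $d$.
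\end{abstract}

\section{Introduction}\label{sec:introduction}
Neural networks are now a standard tool in scientific computing, where they represent potentials, value functions and solutions of differential equations in many variables. In these applications the gradient matters as much as the function, and the error is measured in a Sobolev norm. A basic task for the theory is to say which architectures can make this error small, and at what cost.

For shallow wide networks, universal approximation in Sobolev norms is classical \cite{hornik}. Deep narrow networks behave differently, because below a certain width no amount of depth helps. For ReLU networks with $d$ inputs and one output on a cube, the minimum width is $d+1$ in the uniform norm \cite{haninsellke} and $\max\{d,2\}$ in $L^p$ \cite{kim}. For $W^{1,p}$, standard arguments place it between $d$ and $d+2$. The upper bound comes from evaluating a shallow network one neuron at a time.

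Universality says nothing about the required depth. Barron's theory \cite{barron,siegelxu} gives rates free of the curse of dimensionality for functions with a decaying Fourier transform. Song, Ko and Hong \cite{skh} developed such a theory for deep narrow networks. They proved that width $d+4$ and depth $m$ give an $H^1$ error of order $m^{-1/2}$ on the log-Barron space $\sB^{1,\log}$. They then proposed a study of the minimal width, and suggested that the encoding schemes of \cite{park} might save some neurons.

Those schemes replace the target by a function that is constant on most of each cell of a fine grid. Its gradient vanishes on most of the domain, so it does not converge in $W^{1,p}$. The usual lower bound in the uniform norm does not carry over either. It shows that a network of width $d$ has no isolated peak, but in high dimensions a peak can be joined to the boundary by a thin ridge of negligible Sobolev norm. A different argument is needed in each direction.

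In this paper, we show that the minimum width for universal approximation in $W^{1,p}$, $1\le p<\infty$, is
\begin{equation}\label{eqn:main}
w_{\min}(d,p)=\begin{cases} d, & d\ge4\ \text{ and }\ p\le\lfloor d/2\rfloor,\\ d+1, & \text{otherwise}.\end{cases}
\end{equation}
Thus the answer agrees with the $L^p$ answer for small $p$ and with the uniform answer for large $p$, and the transition occurs at half the dimension, well below the Sobolev embedding threshold $p=d$. We also show that the least universal width and the least efficient width can differ. Table~\ref{tab:summary} compares these results with earlier ones.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\caption{Approximation of scalar functions on $[0,1]^d$ by narrow ReLU networks of depth $m$.}\label{tab:summary}
\begin{adjustbox}{max width=\textwidth}
\begin{tabular}{c|c|c|c|c}
\toprule
 & Target & Norm & Width & Result\\
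\midrule
Hanin and Sellke \cite{haninsellke} & continuous & uniform & $d+1$ & minimum width\\
Kim, Min and Park \cite{kim} & $L^p$ & $L^p$ & $\max\{d,2\}$ & minimum width\\
Song, Ko and Hong \cite{skh} & $\sB^{1,\log}$ & $H^1$ & $d+4$ & error $O(m^{-1/2})$\\
\midrule
\textbf{Theorem~\ref{thm:main}} & $W^{1,p}$ & $W^{1,p}$ & formula \eqref{eqn:main} & minimum width\\
\textbf{Theorem~\ref{thm:curse}} & a cubic polynomial & $H^1$ & $d$ & error $\ge c_d\,m^{-8/d}$\\
\textbf{Theorem~\ref{thm:rate}} & $\sB^2$ & $H^1$ & $d+1$ & error $O(m^{-1/2}+(dm)^{-1/3})$\\
\bottomrule
\end{tabular}
\end{adjustbox}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item We prove \eqref{eqn:main}. The main step is universality at width $d$. We show that these networks approximate every smooth solution of a transport equation, and that such solutions are dense in $W^{1,p}$ in the stated range. The range includes the critical exponent, which is the case of $H^1$ in dimensions four and five.
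\item We prove that width $d$ suffers from the curse of dimensionality in every $W^{1,p}$, even for a target that belongs to all Barron spaces.
\item We prove that one more neuron removes the curse. Hence $d+1$ is the least width that gives a dimension-independent algebraic $H^1$ rate on $\sB^s$, for any $s>1$.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:notations} collects notation and elementary tools. Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:dplus1} and~\ref{sec:d} contain the constructions at widths $d+1$ and $d$. Section~\ref{sec:conclusion} describes the questions that remain.

\section{Related Works}\label{sec:related}
We review work on the minimum width, on rates for narrow networks, and on the topological ideas that we use.

Universality at bounded width was established in \cite{lu,haninsellke,kidger}. Park, Yun, Lee and Shin \cite{park} found the minimum width of ReLU networks in $L^p(\bR^d)$. On compact domains, Cai \cite{cai} treated leaky ReLU by approximating flows, and Kim, Min and Park \cite{kim} treated ReLU by projecting successively onto half-spaces. We use both devices. For vector-valued targets in the uniform norm, the problem is tied to embeddings and immersions \cite{hwang1,chu}. The closest work involving derivatives is that of Hwang \cite{hwang2}, who studies the minimum width in $W^{1,\infty}$ through the approximation of diffeomorphisms. That norm controls the uniform norm, so it does not see the transition in \eqref{eqn:main}.

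Rates for Barron functions go back to \cite{barron}. See \cite{siegelxu} for Sobolev norms, and \cite{liao,mayang,skh} for deep networks. Near the minimum width, Vardi, Yehudai and Shamir \cite{vardi} simulate wide networks at width $\max\{d+2,10\}$ outside a set of small measure. Hernandez and Zuazua \cite{hz} obtain rates at width $d+1$ in $L^p$ and in negative Sobolev norms. Neither construction approximates gradients.

It is known that a network whose width equals the input dimension cannot separate linked sets \cite{olah,yang,renlim}; see also \cite{johnson}. We pass from this fact to a Sobolev lower bound by restricting to generic spheres of low dimension, as in the theory of Sobolev maps between manifolds \cite{bethuel}. The converse direction requires a construction. It draws on two classical operations, the rearrangement of critical values \cite{milnor} and the shifting of births in a path of functions \cite{cerf,laudenbach}. What we add is that both can be carried out at arbitrarily small Sobolev cost, and that the result can be computed at width $d$.

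\section{Notations and Auxiliary Results}\label{sec:notations}
Throughout, $\Omega=[0,1]^d$, $1\le p<\infty$, and targets are real-valued. We write $x=(z,t)$ with $z\in\bR^{d-1}$ and $t\in\bR$. Put $\sigma(y)=\max\{y,0\}$ and
\[
[y]_a=\sigma(y)-\sigma(y-a)\qquad(a\ge0),
\]
which is the point of $[0,a]$ nearest to $y$. A \emph{network} of width $N$ and depth $L$ is a map $A_l\circ\sigma\circ\cdots\circ\sigma\circ A_0$ with $l\le L$, where the $A_i$ are affine and each hidden layer has at most $N$ neurons. The Barron and log-Barron norms are those of \cite{skh}:
\[
\Norm{f}_{\sB^s}=\int_{\bR^d}(1+|\xi|_1^s)|\hat f(\xi)|\diff\xi,\qquad
\Norm{f}_{\sB^{1,\log}}=\int_{\bR^d}(1+|\xi|_1)\log_2(2+|\xi|_1)|\hat f(\xi)|\diff\xi .
\]

Our constructions take limits of networks. These limits are taken in $\cX=W^{1,p}(\Omega)\cap C(\Omega)$, equipped with the sum of the two norms.

\begin{lemma}\label{lem:continuity}
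Let $G_\theta$ be a network of fixed architecture with $N$ inputs, one output and parameters $\theta$. Then $G_\theta\circ X\in\cX$ depends continuously on $\theta$ and $X\in\cX^N$.
\end{lemma}
\begin{proof}
It suffices to show that $u\mapsto\sigma(u)$ is continuous on $\cX$. If $u_k\to u$, then
\[
\nabla\sigma(u_k)-\nabla\sigma(u)=\mathbf 1_{u_k>0}(\nabla u_k-\nabla u)+(\mathbf 1_{u_k>0}-\mathbf 1_{u>0})\nabla u .
\]
Since $\nabla u=0$ almost everywhere on $\{u=0\}$, the last term tends to zero in $L^p$ by dominated convergence.
\end{proof}

A \emph{state} of width $N$ and cost $L$ is a limit in $\cX^N$ of networks $\Omega\to\bR^N$ of width $N$ and depth $L$. Affine images and limits of such states are states of the same cost. We say that an operation costs $k$ if it increases the cost of a state by at most $k$.

\begin{lemma}\label{lem:projection}
The following operations preserve the width of a state.
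\begin{enumerate}[label=(\alph*)]
\item If $\ell$ is affine and $e\cdot\nabla\ell=-1$, then $X\mapsto X+e\,\sigma(\ell(X))$ costs $1$.
\item Let $X=(w,r)$ have last coordinate $r\ge0$. Let $\ell$ be a nonconstant affine function with $r\,\sigma(\ell(w))=0$ on $\Omega$. Then, for any vector $e$, the operation $(w,r)\mapsto(w+e\,\sigma(\ell(w)),r)$ costs $2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose affine coordinates in which the first coordinate is $-\ell$ and the others are constant along $e$. The map replaces $-\ell$ by $\sigma(-\ell)$ and fixes the other coordinates. These can be shifted to be positive on the range of $X$, so the map is a single layer there. Now apply Lemma~\ref{lem:continuity}.

(b) Choose $e_0$ with $e_0\cdot\nabla\ell=-1$. By (a), we can pass to $(w',r')=(w,r)+(e_0,-1)\sigma(\ell(w))$. The hypothesis gives $\sigma(-r')=\sigma(\ell(w))$. A second use of (a) adds $(e-e_0,1)\sigma(-r')$.
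\end{proof}

We also recall the cutoff functions which show that points have zero capacity.

\begin{lemma}\label{lem:cutoff}
Let $k\ge\max\{p,2\}$ and $r,\eps>0$. There is a smooth, radially nonincreasing $\zeta:\bR^k\to[0,1]$ that equals $1$ near the origin, is supported in $\{|w|<r\}$, and satisfies $\Norm{\zeta}_{W^{1,p}}<\eps$.
\end{lemma}
\begin{proof}
Take $\zeta(w)=\alpha(\log|w|/\log\delta)$, where $\alpha$ is smooth and nondecreasing, $\alpha=0$ on $(-\infty,1]$, and $\alpha=1$ on $[2,\infty)$. It is supported in $\{|w|\le\delta\}$, and $\int|\nabla\zeta|^k\le C|\log\delta|^{1-k}$. Let $\delta\to0$ and use H\"older's inequality.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
This section gives the two limitations of networks of width at most $d$. The first concerns density and the second concerns rates.

\subsection{Obstructions to Universality}
\begin{proposition}\label{prop:lower}
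Let $D\subset\bR^d$ be a nonempty bounded open set. Networks of width less than $d$ are not dense in $W^{1,p}(D)$. If $p>\lfloor d/2\rfloor$ or $d\le3$, then networks of width $d$ are not dense either.
\end{proposition}
\begin{proof}
A network of width less than $d$ is constant along some unit vector $v$. Since $\min_{|v|=1}\int_D|v\cdot x|\diff x>0$, such networks do not approximate $|x|^2$.

For the second claim, put $b=\lfloor d/2\rfloor$ and $a=d-1-b\le b$. In $\bR^a\times\bR\times\bR^b$, consider the spheres
\[
A=\{(u,y,0):|u|^2+y^2=1\},\qquad B=\{(0,y,w):(y-1)^2+|w|^2=1\}.
\]
The map $(u,y,w)\mapsto(u,1-|(y-1,w)|)\in\bR^{a+1}$ vanishes exactly on $B$, and it restricts on $A$ to the identity of the unit sphere. Hence $A$ is disjoint from $B$ and cannot be contracted in $\bR^d\setminus B$. After a similarity, we may assume $A\cup B\subset D$.

Take a smooth $f$ equal to $1$ near $A$ and to $-1$ near $B$. Suppose that networks $F_k$ of width $d$ converge to $f$ in $W^{1,p}(D)$. Averaging over small translations and using Fubini's theorem, we find small vectors $v_k$ such that the $W^{1,p}$ norms of $F_k-f$ on $A+v_k$ and on $B+v_k$ tend to zero. By hypothesis, $p>b$ or $b\le1$. In either case these norms control the supremum norm on the spheres. So some network $F$ of width $d$ is positive on $A+v$ and negative on $B+v$, for some $v$.

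These strict inequalities survive small perturbations. Pad each hidden layer to $d$ neurons, perturb its weight matrix to be invertible, and replace $\sigma$ by $\sigma+\kappa\,\id$ with small $\kappa>0$. Then $F$ becomes a nonconstant affine function composed with a homeomorphism of $\bR^d$. The set $\{F>0\}$ is therefore contractible. It contains $A+v$ and misses $B+v$, which is a contradiction.
\end{proof}

\subsection{The Curse of Dimensionality at Width $d$}
A deep network can have exponentially many linear regions. At width $d$, however, a small number of convex sets already constrain its gradient.

\begin{lemma}\label{lem:cells}
Let $d\ge2$, and let $F$ have width $d$ and depth $m$. Then $\Omega$ is a disjoint union of at most $dm+1$ convex sets, on each of which $F$ is constant along a fixed direction.
\end{lemma}
\begin{proof}
Pad each hidden layer to $d$ neurons. Let $K_l$ be the set of $x\in\Omega$ at which all preactivations in the first $l$ layers are nonnegative, with $K_0=\Omega$. By induction, $K_{l-1}$ is convex and the preactivation of layer $l$ is an affine map $M_lx+b_l$ on it.

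If $M_l$ is singular, then $F$ is constant along $\ker M_l$ on $K_{l-1}$, and we stop. Otherwise, split $K_{l-1}\setminus K_l$ according to the first index $i$ with $(M_lx+b_l)_i<0$. The $i$th piece is convex, and on it the output of layer $l$ is constant along $M_l^{-1}e_i$. If we never stop, then $F$ is affine on the last set $K_l$. It has a constant direction there because $d\ge2$.
\end{proof}

\begin{theorem}\label{thm:curse}
For each $d\ge2$ there are $c_d>0$ and $f\in C_c^\infty(\bR^d)$, equal to a cubic polynomial on $\Omega$, such that every network $F$ of width $d$ and depth $m\ge1$ satisfies
\[
\Norm{\nabla f-\nabla F}_{L^1(\Omega)}\ge c_d\,m^{-8/d}.
\]
\end{theorem}
\begin{proof}
In this proof $c$ denotes positive constants depending only on $d$. Put $M=\lfloor3d/2\rfloor$ and $a_i=(1,i,\dots,i^{d-1})$, and let $f(x)=\sum_{i=1}^M(a_i\cdot x)^3$ on $\Omega$. For a unit vector $v$, the Hessian of $\partial_vf$ is
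\[
A_v=6\sum_{i=1}^M(a_i\cdot v)\,a_ia_i^{T}.
\]
Any $d$ of the $a_i$ are independent, so the number $k$ of nonzero terms is at least $M-d+1>d/2$. If $k\le d$, then $A_v$ has rank $k$. If $k>d$, Sylvester's inequality gives rank at least $2d-k\ge d/2$.

Let $j=\lceil d/4\rceil$. Restriction to a subspace of codimension $j-1$ lowers the rank of a quadratic form by at most $2(j-1)<d/2$. By compactness, all such restrictions of all the forms $A_v$ have norm at least $c$.

Let $K\subset\Omega$ be convex with positive volume. By John's theorem, its closure contains an ellipsoid $E$ with $|E|\ge d^{-d}|K|$. The semiaxes $r_1\le\dots\le r_d\le\sqrt d$ of $E$ satisfy $r_j\ge c|K|^{1/j}\ge c|K|^{4/d}$. Pull $\partial_vf$ back from $E$ to the unit ball. On the span of the last $d-j+1$ axes, the Hessian of the resulting polynomial has norm at least $cr_j^2$. All norms on quadratic polynomials are equivalent, so
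\[
\int_K|\partial_vf|\diff x\ge c\,|E|\,r_j^2\ge c\,|K|^{1+8/d}.
\]
Apply this to the sets $K$ and directions $v$ of Lemma~\ref{lem:cells}. Since $\partial_vF=0$ almost everywhere on $K$, Jensen's inequality gives
\[
\Norm{\nabla f-\nabla F}_{L^1(\Omega)}\ge c\sum_K|K|^{1+8/d}\ge c\,(dm+1)^{-8/d}.\qedhere
\]
\end{proof}

\section{Convergence at Width $d+1$}\label{sec:dplus1}
The usual narrow constructions keep the input in $d$ neurons, accumulate the output in another, and compute in the rest. At width $d+1$, two of these roles must share a neuron. We use states $(z,y,r)$ whose first $d-1$ coordinates are the input coordinates $z$. Such a state is \emph{admissible} if
\[
r\ge0\quad\text{and}\quad ry=0\quad\text{on }\Omega .
\]
We process the inputs in order of increasing $t$. An input that is waiting has $y=0$ and keeps its position in $r$. An input that has been processed has $r=0$ and keeps its value in $y$. Negative values of $r$ are left free for computation, through Lemma~\ref{lem:projection}(b). In this section, $C$ denotes absolute constants.

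We first build a supply of increasing maps of $y$. A \emph{hinge} is a function
\[
(z,y)\mapsto y+c\,\sigma(y-\ell(z)),\qquad c>-1,
\]
where the affine function $\ell$ is called its \emph{kink}. Functions of $(z,y)$ are composed in the variable $y$. Let $P(z,y)$ be given by a network of any width. We say that $P$ has \emph{length} $L$ if, for every finite subset of $\cX^d$, there are compositions $T_k$ of at most $L$ hinges with $T_k(X)\to P(X)$ in $\cX$ for each $X$ in that subset.

By Lemma~\ref{lem:continuity}, lengths add under composition: approximate the inner function first, and then the outer one. By the same lemma, length is preserved under limits of the parameters of $P$. A \emph{shallow function with $n$ neurons}, $n\ge1$, is an affine function plus $\sum_{k=1}^nc_k\sigma(\ell_k)$, with each $\ell_k$ affine.

\begin{lemma}\label{lem:length}
Let $g(z)$ be shallow with $n$ neurons, and let $\varphi:\bR\to\bR$ be continuous and piecewise linear with $J$ pieces. The following functions have length $C(n+J)$:
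\[
\alpha y+g(z)\ \ (\alpha>0),\qquad \varphi(y)\ \ (\varphi\text{ strictly increasing}),\qquad y+\varphi(g(z)).
\]
Moreover, if $P$ has length $L$, then $-P(z,-y)$ has length $3L$.
\end{lemma}
\begin{proof}
On a bounded set, a hinge with a very negative kink is a dilation about that kink. Take dilation factors $\alpha_1>1>\alpha_2$ with product $\alpha$, and kinks $\ell(z)-M_1$ and $-M_2$. Their composition is
\[
\alpha y-\alpha_2(\alpha_1-1)(\ell(z)-M_1)-(1-\alpha_2)M_2 .
\]
The constants cancel for suitable large $M_1,M_2$. So every affine function that increases strictly in $y$ has length $2$.

The function $y+c\sigma(\ell(z))$ is the limit of the hinges $y+c\sigma(\ell(z)+\kappa y)$ as $\kappa\downarrow0$. This proves the first case. A strictly increasing $\varphi$ is an affine map followed by $J-1$ hinges, which proves the second. For the third, let $\kappa\downarrow0$ in
\[
y+\varphi(g+\kappa y)=\kappa^{-1}\big((\id+\kappa\varphi)(g+\kappa y)-g\big),
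\]
noting that $\id+\kappa\varphi$ is strictly increasing for small $\kappa$. Finally, a reflected hinge is a hinge followed by an increasing affine map.
\end{proof}

If $r\equiv0$, then Lemma~\ref{lem:projection}(b) applies any function of length $L$ to $y$ at cost $2L$. On a general admissible state, it applies any hinge with a nonnegative kink. The next lemma shows that it is enough for the whole composition to fix $y=0$.

\begin{lemma}\label{lem:gap}
Suppose that $P$ has length $L\ge1$, is nondecreasing in $y$, and satisfies $P(z,0)=0$. On admissible states, $(z,y,r)\mapsto(z,P(z,y),r)$ costs $CL$.
\end{lemma}
\begin{proof}
Fix the state and $\eps>0$. Choose a composition $T$ of $L$ hinges with $\Norm{T(z,y)-P(z,y)}_{\cX}<\eps$ and $|T(z,0)|<\eps$ on $\Omega$. Choose $\rho>0$ with $T(z,\rho)\le\eps$ on $\Omega$. For large $M$, apply in turn the maps
\[
y\mapsto y+\tfrac M\rho[y]_\rho,\qquad y\mapsto M+T(z,y-M),\qquad y\mapsto y-[y]_{M+\eps}.
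\]
The first consists of two hinges with nonnegative kinks. The second consists of $L$ such hinges, because the kinks of $T$ have been raised by $M$. The third is a limit of compositions of two such hinges. The total cost is $2L+8$.

All three maps fix each $y\le0$. The first two send $[0,\rho]$ into $[0,M+\eps]$, and they send $y\ge\rho$ to $M+T(z,y)$. The final value is therefore $\sigma(T(z,y)-\eps)-\sigma(-y)$ in every case. As $\eps\to0$, it converges in $\cX$ to $\sigma(P(z,y))-\sigma(-y)$.

We have thus applied $P$ where $y>0$, and the state is still admissible. To apply $P$ where $y<0$, change the sign of $y$, repeat the argument with $-P(z,-y)$, and change the sign back.
\end{proof}

We can now process one interval of waiting inputs along a monotone profile.

\begin{lemma}\label{lem:step}
Let $g$ and $\varphi$ be as in Lemma~\ref{lem:length}, with $\varphi$ monotone, and let $\Delta>0$. On admissible states,
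\[
(z,y,r)\mapsto\big(z,\ y+\varphi(g+[r]_\Delta)-\varphi(g+\Delta),\ \sigma(r-\Delta)\big)
\]
costs $C(n+J)$ and preserves admissibility.
\end{lemma}
\begin{proof}
By a change of sign and a limit, we may assume that $\varphi$ is strictly increasing. Use Lemma~\ref{lem:gap} to replace $y$ by $y_1=\varphi^{-1}(y+\varphi(g))-g$. Next add $(-1,1)\sigma(\Delta-r)$ to $(y_1,r)$ by Lemma~\ref{lem:projection}(a), and subtract $\Delta$ from the last coordinate. This gives the admissible state
\[
(z,\ y_1+[r]_\Delta-\Delta,\ \sigma(r-\Delta)).
\]
Finally, apply Lemma~\ref{lem:gap} with $P(z,y)=\varphi(g+\Delta+y)-\varphi(g+\Delta)$. The middle coordinate becomes $\varphi(g+y_1+[r]_\Delta)-\varphi(g+\Delta)$. This is the stated value, because $y=0$ or $r=0$ at each point.
\end{proof}

The sign of $\partial_tf$ depends on $z$, so monotone profiles are not enough. We interpolate in $t$ by convex profiles, each of which has a decreasing part followed by an increasing part.

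\begin{proposition}\label{prop:interpolant}
Let $S$ be shallow with $n$ neurons and $B$-Lipschitz in $t$ on $\Omega$. Let $K\in\bN$ and $\eta>0$, and put $\Delta=1/K$, $t_i=i\Delta$ and $a_i=S(\cdot,t_i)$. There is a Lipschitz function $I$ with $I(\cdot,t_i)=a_i$ such that, almost everywhere on $t_i<t<t_{i+1}$,
\begin{equation}\label{eqn:interpolant}
\Big|\partial_tI-\frac{a_{i+1}-a_i}{\Delta}\Big|\le\eta,\qquad \nabla_zI\in\operatorname{conv}\{\nabla a_i,\nabla a_{i+1}\}.
\end{equation}
Moreover, $I$ is a limit in $\cX$ of networks of width $d+1$ and depth $CK(n+B/\eta)$.
\end{proposition}
\begin{proof}
Multiplying $S$ by $\Delta/\eta$, we may assume $\eta=\Delta$. Let $\psi$ be the piecewise linear interpolant of $w^2/2$ at the points of $\Delta\bZ\cap[-B-2\Delta,B+2\Delta]$, with its end pieces extended. It has at most $2B/\Delta+4$ pieces. Within the interpolation range,
\[
\psi(w+\Delta)-\psi(w)=\Delta w+\Delta^2/2,\qquad |\psi'(w)-w|\le\Delta/2.
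\]
For $0\le i<K$, put $g_i=(a_{i+1}-a_i)/\Delta-\Delta/2$, which is shallow with $2n$ neurons. Define
\[
I(z,t)=a_K+\sum_{i=0}^{K-1}\Big(\psi(g_i+[t-t_i]_\Delta)-\psi(g_i+\Delta)\Big).
\]
Since $\psi(g_i+\Delta)-\psi(g_i)=a_{i+1}-a_i$, on $[t_i,t_{i+1}]$ we have
\[
I=a_{i+1}+\psi(g_i+t-t_i)-\psi(g_i+\Delta).
\]
This gives $I(\cdot,t_i)=a_i$ and the bound on $\partial_tI$. As a function of $g_i$, the difference of the two $\psi$ terms has slopes $0$ and $-\Delta$ only. This gives the claim on $\nabla_zI$.

To compute $I$, write $\psi=\psi_-+\psi_+$ with the monotone functions $\psi_-(w)=\psi(\min\{w,0\})$ and $\psi_+(w)=\psi(\sigma(w))$. Start from a state $(z,0,h)$ with $0\le h\le2$. Apply Lemma~\ref{lem:step} with $(\psi_-,g_0),(\psi_+,g_0),\dots,(\psi_-,g_{K-1}),(\psi_+,g_{K-1})$. Then $r\equiv0$, and we add $a_K$ to $y$. At cost $CK(n+B/\Delta)$, we obtain
\[
Y(z,h)=a_K+\sum_{i=0}^{K-1}\Big(\psi_-(g_i+[h-2i\Delta]_\Delta)+\psi_+(g_i+[h-(2i+1)\Delta]_\Delta)-\psi(g_i+\Delta)\Big).
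\]
Put $\theta_i=[-g_i]_\Delta$ and $b_i=2i\Delta+\theta_i$. We claim that
\begin{equation}\label{eqn:padded}
Y(z,h)=I\Big(z,\ h-\sum_{i}[h-b_i]_\Delta\Big),\qquad 0\le h\le2 .
\end{equation}
Both sides equal $a_K$ at $h=2$. Let $h=2i\Delta+u$ with $0<u<2\Delta$. Both sides have $h$-derivative $\psi'(g_i+u)$ if $u<\theta_i$, zero if $\theta_i<u<\theta_i+\Delta$, and $\psi'(g_i+u-\Delta)$ if $u>\theta_i+\Delta$. This proves the claim.

It remains to choose $h$ so that it crosses the intervals $[b_i,b_i+\Delta]$ quickly. Let $0<\rho<\Delta$. Starting from the state $(z,t,0)$, apply
\[
y\mapsto y+(\Delta/\rho-1)[y-b_i]_\rho,\qquad i=0,\dots,K-1,
\]
in this order, and call the result $h_\rho$. Each map is an increasing function with three pieces, conjugated by translation by $b_i$. It has length $Cn$ by Lemma~\ref{lem:length}. After exchanging two coordinates, we see that $(z,0,h_\rho)$ has cost $CKn$.

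As a function of $t$, $h_\rho$ stretches $[t_i+\theta_i+i\rho,\ t_i+\theta_i+(i+1)\rho]$ onto $[b_i,b_i+\Delta]$ and has slope one elsewhere. It fixes $0$ and maps $1+K\rho$ to $2$, so $0\le h_\rho\le2$ on $\Omega$. By \eqref{eqn:padded},
\[
Y(z,h_\rho)=I\Big(z,\ t-\sum_i[t-t_i-\theta_i-i\rho]_\rho\Big).
\]
By Lemma~\ref{lem:continuity}, this converges to $I$ in $\cX$ as $\rho\to0$. The cost does not depend on $\rho$.
\end{proof}

Let $f\in C^2(\Omega)$, and put $E=S-f$ and $\Theta=\sup_\Omega(|\partial_tf|+|\nabla\partial_tf|)$. From \eqref{eqn:interpolant} and integration in $t$ we obtain, almost everywhere on $t_i<t<t_{i+1}$,
\begin{equation}\label{eqn:pointwise}
|I-f|+|\nabla(I-f)|\le C\bigg(\eta+\frac\Theta K+\frac{|E(z,t_{i+1})-E(z,t_i)|}{\Delta}+\sum_{j=i}^{i+1}\big(|E|+|\nabla_zE|\big)(z,t_j)\bigg).
\end{equation}

\begin{corollary}\label{cor:dplus1}
For every $d\ge1$, networks of width $d+1$ are dense in $W^{1,p}(\Omega)$.
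\end{corollary}
\begin{proof}
It suffices to approximate a polynomial $f$. Write it as a finite sum of univariate polynomials of linear forms. Piecewise linear interpolation of these gives a shallow $S$ for which $E$ has arbitrarily small supremum and Lipschitz constant. Then take $\eta$ small and $K$ large in \eqref{eqn:pointwise}.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $d,m\in\bN$. For $f\in\sB^2$, there is a network $F$ of width $d+1$ and depth $m$ with
\[
\Norm{f-F}_{H^1(\Omega)}\le C\big(m^{-1/2}+(dm)^{-1/3}\big)\Norm{f}_{\sB^2}.
\]
For $f\in\sB^s$ with $1<s\le2$, there is such a network with $\Norm{f-F}_{H^1(\Omega)}\le Cm^{-(s-1)/3}\Norm{f}_{\sB^s}$. The constant $C$ is absolute.
\end{theorem}
\begin{proof}
Let $\Norm{f}_{\sB^2}=1$. Fourier inversion gives $\sum_{j=1}^d\sup(|\partial_jf|+|\nabla\partial_jf|)\le C$. After permuting the coordinates, we have $\Theta\le C/d$.

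We sample $S$ as in \cite{klusowski}. Write $f(x)=\int|\hat f(\xi)|\phi_\xi(\xi\cdot x/|\xi|_1)\diff\xi$, where $\phi_\xi(u)=\cos(2\pi|\xi|_1u+\arg\hat f(\xi))$. For $|u|\le1$,
\[
\phi_\xi(u)=\phi_\xi(0)+\phi_\xi'(0)u+\sum_{\pm}\int_0^1\phi_\xi''(\pm b)\,\sigma(\pm u-b)\diff b .
\]
Draw $\xi$ with density proportional to $|\xi|_1^2|\hat f(\xi)|$, and independently draw a uniform sign and a uniform $b\in[0,1]$. On $\Omega$, this gives
\[
f(x)=f(0)+\nabla f(0)\cdot x+\bE\big[c\,\sigma(\omega\cdot x-b)\big],\qquad |\omega|_1=1,\quad |c|\le8\pi^2 .
\]
We may differentiate under the expectation, because $b$ has a density. Define $S$ by replacing the expectation with the mean of $n$ independent samples. Then $S$ is $C$-Lipschitz. At each point, every term of \eqref{eqn:pointwise} that involves $E$ is the norm of a mean of $n$ independent centered vectors bounded by $C$. Hence
\[
\bE\Norm{I-f}_{H^1(\Omega)}^2\le C\big(\eta^2+(dK)^{-2}+n^{-1}\big).
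\]

For $0<\eps\le1$, take $\eta=\eps$, $n=\lceil\eps^{-2}\rceil$ and $K=\lceil(d\eps)^{-1}\rceil$. Proposition~\ref{prop:interpolant} gives a network with error $C\eps$ and depth $C(\eps^{-2}+d^{-1}\eps^{-3})$. This depth is at most $m$ if $\eps$ is a large constant multiple of $m^{-1/2}+(dm)^{-1/3}$. If that value exceeds $1$, take $F=0$.

For $f\in\sB^s$, split $\hat f$ at $|\xi|_1=R\ge1$. The low-frequency part has $\sB^2$ norm at most $R^{2-s}\Norm{f}_{\sB^s}$. The remainder has $H^1(\Omega)$ norm at most $CR^{1-s}\Norm{f}_{\sB^s}$. Take $R=m^{1/3}$.
\end{proof}

\begin{remark}\label{rem:logbarron}
On $\sB^{1,\log}$, splitting at $R=m^{1/6}$ gives only the rate $1/\log(2+m)$ at width $d+1$. For $d\ge2$, the rate $m^{-1/2}$ of \cite{skh} holds at width $d+2$. Indeed, the approximant in \cite[Theorem~6.1]{skh} is a sum of terms $\gamma(\beta^{\circ L}(\ell(x)))$, where $\ell$ is affine, $\beta$ is the tent map, and $\gamma$ has at most four pieces. Use states $(x,y,0)$, and affine coordinates $(a,b,\dots)$ for $x$ with $a=\ell(x)$. By Lemma~\ref{lem:projection}(b), the Lozi-type map $(a,b)\mapsto(\beta(a)+\kappa b,a)$ and its inverse have bounded cost. Apply it $L$ times, add $\gamma(a)$ to $y$, and undo the $L$ steps. As $\kappa\downarrow0$, this adds the required term at cost $C(L+1)$.
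\end{remark}

\section{Convergence at Width $d$}\label{sec:d}
In this section $n=d-1$, and we regard $t$ as time. Lemma~\ref{lem:cells} says that a network of width $d$ discards one direction at each point. We will arrange for the discarded directions to follow a flow. Call a smooth function $F$ on $\bR^n\times[0,1]$ \emph{transported} if
\begin{equation}\label{eqn:transport}
\partial_tF+v\cdot\nabla_zF=0
\end{equation}
for some smooth, compactly supported vector field $v(z,t)$. We first approximate transported functions by networks. We then show that they are dense.

\subsection{Approximation of Transported Functions}
The network sweeps a convex front through the cube and pushes points along the flow. Each push affects only a small cap, so its direction can be matched to the flow there. This is what controls the derivative in $t$.

\begin{proposition}\label{prop:transport}
For $d\ge2$, every transported function is a $W^{1,p}(\Omega)$-limit of networks of width $d$.
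\end{proposition}
\begin{proof}
Extend $v$ to a smooth, compactly supported field on $\bR^n\times\bR$. Let $\pi(z,t)\in\bR^n$ be the eventual position of the solution of $\dot z=v(z,t)$ through $(z,t)$. Each $\pi(\cdot,t)$ is a diffeomorphism, and $F=G\circ\pi$ for a smooth $G$.

By Corollary~\ref{cor:dplus1} in dimension $n$, there are networks $G_k$ of width $d$ converging to $G$ in $W^{1,p}$ on a cube containing $\pi(\Omega)$. A change of variables gives $G_k\circ\pi\to F$ in $W^{1,p}(\Omega)$. By Lemma~\ref{lem:continuity}, it suffices to prove that $(\pi,0)$ is a limit in $\cX^d$ of networks of width $d$.

\emph{Step 1: splitting the flow.}
Put $Q(z)=\kappa\sqrt{1+|z|^2}$, where $\kappa>0$ and $\kappa\sup|v|\le1/2$. Use the coordinates $(z,\theta)$ with $\theta=t-Q(z)$. For $|b|\le\sup|v|$, the straight lines with direction $(b,1)$ solve
\[
\frac{\diff z}{\diff\theta}=B(z,b):=\frac{b}{1-b\cdot\nabla Q(z)} .
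\]
The flow lines solve $\diff z/\diff\theta=u(z,\theta):=B(z,b(z,\theta))$, where $b(z,\theta)=v(z,\theta+Q(z))$. Choose $\theta_-<\theta_+$ so that $\Omega$ and the support of $v$ lie in $\{\theta_-<\theta<\theta_+\}$. Then $\pi$ is the position at $\theta_+$, and $\partial_\theta\pi=-(\partial_z\pi)u$.

Let $\mu$ be the tensor-product hat function, mollified with an even, nonnegative, compactly supported kernel. For $h>0$ and $i\in\bZ^n$, put $\mu_i(z)=\mu(z/h-i)$. Then $\sum_i\mu_i=1$ and $\sum_ihi\,\mu_i(z)=z$. Define $b_i(\theta)=b(hi,\theta)$, $u_i(z,\theta)=B(z,b_i(\theta))$ and $\bar u=\sum_i\mu_iu_i$. With $C$ independent of $h$,
\begin{equation}\label{eqn:splitting}
|u_i-u|\le Ch\ \text{ on }\operatorname{supp}\mu_i,\qquad |\bar u-u|+|\partial_z\bar u-\partial_zu|\le Ch .
\end{equation}
For the derivative bound, expand $B(z,b(z',\theta))$ to first order at $z'=z$. Then use $\sum_i\nabla\mu_i=0$, $\sum_i(hi-z)\otimes\nabla\mu_i=\mathrm{Id}$ and $|\nabla\mu_i|\le C/h$. Let $\bar\pi$ be the position at $\theta_+$ under the flow of $\bar u$. Gronwall's inequality gives
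\begin{equation}\label{eqn:gronwall}
|\bar\pi-\pi|+|\partial_z\bar\pi-\partial_z\pi|\le Ch .
\end{equation}

Only finitely many $b_i$ are not identically zero. Number them $1,\dots,J-1$. Merge all the other $\mu_i$ into one function $\mu_J$, with $b_J=u_J=0$. The bounds \eqref{eqn:splitting} still hold. Put $m_j=\mu_1+\dots+\mu_j$, so that $m_0=0$ and $m_J=1$.

\emph{Step 2: the pushes.}
Fix $h$. For large $K$, put $\eta=(\theta_+-\theta_-)/K$ and $\theta_l=\theta_-+l\eta$, and define the fronts
\[
\Sigma_{l,j}=\{t=Q(z)+\theta_l+\eta\,m_j(z)\},\qquad 0\le l<K,\quad 0\le j\le J .
\]
They are nondecreasing in lexicographic order, and $\Sigma_{l,J}=\Sigma_{l+1,0}$. The Hessian of $Q$ is positive definite and that of $m_j$ has compact support. So the region above each front is convex when $\eta$ is small.

For $j\ge1$, the \emph{push} $(l,j)$ moves every point below $\Sigma_{l,j}$ onto it, along $e=(b_j(\theta_l),1)$. For small $\eta$, the function $t-Q-\eta m_j$ has derivative at least $1/4$ along $e$. Hence there is a unique $\tau(x)$ with $x+\tau(x)e\in\Sigma_{l,j}$. The function $\tau$ is smooth and satisfies $e\cdot\nabla\tau=-1$. It is convex, because its epigraph is a linear preimage of the region above the front. The push is the map $x\mapsto x+e\,\sigma(\tau(x))$.

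If $\ell_1,\dots,\ell_k$ are tangent affine functions of $\tau$, then the $k$ projections $x\mapsto x+e\,\sigma(\ell_i(x))$ compose to
\[
x\mapsto x+e\,\sigma\big(\max_i\ell_i(x)\big).
\]
On any ball, such maxima approximate $\tau$ uniformly and in the Lipschitz seminorm. By Lemmas~\ref{lem:continuity} and~\ref{lem:projection}(a), each push therefore preserves the closure in $\cX^d$ of the networks of width $d$. Apply all the pushes in order, and let $\pi_\eta$ be the final $z$-coordinate. It is Lipschitz, and $(\pi_\eta,0)$ belongs to that closure.

\emph{Step 3: convergence.}
In this step, the constants in $O(\cdot)$ may depend on $h$. Almost every point $(z,\theta)$ of $\Omega$ lies strictly between two consecutive fronts $\Sigma_{l,j-1}$ and $\Sigma_{l,j}$. Such a point has $\mu_j(z)>0$. It first moves at push $(l,j)$, and after that it always lies on the current front.

Let $\Phi_s$ be the flow of $u_j(\cdot,\theta_l)$. For a point between the two fronts, the push produces $z'=\Phi_s(z)$, where
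\[
s=\theta_l-\theta+\eta\,m_j(\Phi_s(z)).
\]
By the implicit function theorem, $s$ is smooth in $(z,\theta-\theta_l,\eta)$, uniformly in $l$. For the first move we get
\[
z'=z+O(\eta),\qquad \partial_zz'=\mathrm{Id}+O(\eta),\qquad \partial_\theta z'=-u_j(z,\theta)+O(\eta).
\]
For a point on the preceding front, substitute $\theta=\theta_l+\eta m_{j-1}(z)$. This gives
\[
z'=z+\eta\,\mu_j(z)u_j(z,\theta_l)+O(\eta^2),
\]
where the remainder is bounded in $C^1$ with respect to $z$. So the rest of the first round of pushes is within $O(\eta)$ of the identity in $C^1$. Each later round is an Euler step for $\bar u$, up to $O(\eta^2)$ in $C^1$. The error estimate for Euler's method, applied to the equation and its linearization, yields
\[
\pi_\eta=\bar\pi+O(\eta),\qquad \partial_z\pi_\eta=\partial_z\bar\pi+O(\eta),\qquad \partial_\theta\pi_\eta=-(\partial_z\bar\pi)u_j+O(\eta).
\]
By \eqref{eqn:splitting} and \eqref{eqn:gronwall}, $\limsup_{\eta\to0}\Norm{\pi_\eta-\pi}_{W^{1,\infty}(\Omega)}\le Ch$. Let $h\to0$.
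\end{proof}

\subsection{Density of Transported Functions}
From now on, assume
\begin{equation}\label{eqn:range}
\max\{p,2\}\le\lfloor d/2\rfloor .
\end{equation}
Write $f_t=f(\cdot,t)$. Equation \eqref{eqn:transport} can be solved for $v$ wherever $\nabla_zf\ne0$, so the difficulty lies at the critical points of $f_t$. We will move all critical values far outside the range of $f$ and then truncate. A critical value of index $i$ can be lowered by a change near a set of codimension $n-i$, or raised by a change near a set of codimension $i$. One of these codimensions is always at least $\lfloor d/2\rfloor$.

We work on $S^n=\bR^n\cup\{\infty\}$ and use the following standard facts about paths of functions.

\begin{proposition}[{\cite{cerf}; see \cite[1.2, 1.5, Section~2 and Lemma~3.2]{laudenbach}}]\label{prop:cerf}
Let $(f_t)_{0\le t\le1}$ be a smooth path of functions on $S^n$.
\begin{enumerate}[label=(\alph*)]
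\item After an arbitrarily $C^\infty$-small perturbation, only finitely many critical points are degenerate, and they occur at distinct times $t_*\in(0,1)$. Near each of them there are coordinates $(w_1,w')$, depending smoothly on $t$, in which
\begin{equation}\label{eqn:birth}
f_t=c(t)+w_1^3-\lambda(t)w_1+q(w'),\qquad \lambda(t_*)=0\ne\lambda'(t_*),
\end{equation}
where $q$ is a nondegenerate quadratic form.
\item Suppose that every $f_t$ is Morse. Then the critical points form finitely many smooth curves. For some $\rho>0$, these have disjoint charts $\{|w^-|,|w^+|\le\rho\}$, smooth in $t$, in which $f_t=c(t)-|w^-|^2+|w^+|^2$. There is a smooth family $V=(V_t)$ of vector fields on $S^n$ such that $V=(-w^-,w^+)$ in the charts, $Vf>0$ off the critical curves, and no orbit of $V_t$ runs from a critical point to one of strictly smaller index.
\end{enumerate}
\end{proposition}

Here the index is the dimension of $w^-$. The last assertion follows from transversality, by perturbing $V$ away from the critical curves. Generically, the points on orbits from index $j$ to index $i$ form a manifold of dimension $i-j+1$ in $S^n\times[0,1]$. This manifold is a union of orbits, so it is empty when $i<j$.

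We first remove the degenerate points. The second half of the next proof is the classical shift of a birth; compare \cite[Lemma~2.5]{laudenbach}.

\begin{lemma}\label{lem:morse}
Every smooth function on $\Omega$ is a $W^{1,p}(\Omega)$-limit of smooth functions $f$ on $S^n\times[0,1]$ such that each $f_t$ is Morse and has a critical point at $\infty$.
\end{lemma}
\begin{proof}
Extend the given function so that near $\infty$ it is independent of $t$ and has a nondegenerate maximum at $\infty$. Apply Proposition~\ref{prop:cerf}(a), cutting the perturbation off in a small annulus around $\infty$ that contains no critical points.

We first move the degenerate points out of $\Omega$. Let $x_*\in\Omega$ be one of them, and write $x=(x_1,\tilde x)$ with $\tilde x\in\bR^{d-1}$. Let $\Psi_s$ be the flow of a compactly supported field on $\bR$ that equals $1$ on $[-3,3]$. Take $\zeta$ on $\bR^{d-1}$ from Lemma~\ref{lem:cutoff}, and replace $f$ by
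\[
f\big(\Psi_{2\zeta(\tilde x-\tilde x_*)}(x_1),\ \tilde x\big).
\]
This composes each $f_t$ with a compactly supported diffeomorphism, and changes $f$ by $O(\Norm{\zeta}_{W^{1,p}})$ in $W^{1,p}(\Omega)$. The degenerate point moves to $x_*-2e_1\notin\Omega$. The other degenerate points occur at other times, so they are unaffected if $\zeta$ has small support.

We now remove each degenerate point by a modification in $(\bR^n\setminus[0,1]^n)\times[0,1]$, where no estimate is needed. Reversing time if necessary, assume $\lambda'(t_*)>0$. For $t<t_*$ close to $t_*$, the map $w\mapsto(f_t-c(t),w')$ is a diffeomorphism on a fixed small box outside the cube. Its image contains a closed ball $D$ about $0$ that does not depend on $t$. Let $\iota_t$ be its inverse on $D$.

Choose a cutoff $\beta(w)$ equal to $1$ near $0$, with support so small that it lies in $\iota_t(D/2)$ for all $t<t_*$ close to $t_*$. For $|t-t_*|\le\delta$, put
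\[
g_t=f_t-\nu(t)\beta(w)w_1,
\]
where $\nu$ is smooth, $|\nu|=O(\delta)$, $\lambda+\nu>0$, and $\nu=0$ near $t_*+\delta$. Near $w=0$, the critical points of $g_t$ are nondegenerate by \eqref{eqn:birth}. On the rest of the support of $\beta$ we have $\nabla f_{t_*}\ne0$, so for small $\delta$ there are no critical points there. For $t\ge t_*+\delta$, put $g_t=f_t$.

Keep this definition for $t\ge t_1:=t_*-\delta/2$. It remains to continue it back to $t=0$. For $t_*-\delta\le t\le t_1$ we have
\[
g_t(\iota_t(u))=c(t)+u_1+b_t(u),
\]
where $b_t$ is supported in $D/2$ and $u_1+b_t$ is Morse. By reparametrizing time, we obtain a smooth family $b_t$ on $[0,t_1]$ that has these two properties and is unchanged near $t_1$.

The critical set of the path $f_t$ consists of curves in a space of dimension $d\ge4$. By general position, $\iota_t(0)$ extends to a smooth path $\gamma(t)$, $0\le t\le t_1$, of regular points of $f_t$ in $\bR^n\setminus[0,1]^n$. Complete $f_t-f_t(\gamma(t))$ to a smooth family of coordinates centered at $\gamma(t)$, agreeing with $\iota_t^{-1}$ for $t\ge t_*-\delta$. Precompose the inverse charts with a dilation by a smooth factor $a(t)\in(0,1]$, equal to $1$ near $t_1$ and sufficiently small for $t\le t_*-\delta$. We obtain embeddings $\tilde\iota_t:D\to\bR^n\setminus[0,1]^n$ with
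\[
f_t(\tilde\iota_t(u))=f_t(\gamma(t))+a(t)u_1 .
\]
For $0\le t\le t_1$, define $g_t(\tilde\iota_t(u))=f_t(\gamma(t))+a(t)(u_1+b_t(u))$, and $g_t=f_t$ elsewhere. The path $g_t$ is smooth, agrees with $f_t$ on the cube and near $\infty$, and has one degenerate point fewer.
\end{proof}

Fix such an $f$, and take $V$ from Proposition~\ref{prop:cerf}(b). Call a critical curve \emph{low} if its index is at most $\lfloor n/2\rfloor$, and \emph{high} otherwise. Then
\begin{equation}\label{eqn:codim}
\dim w^+\ge\lfloor d/2\rfloor\ \text{ on low curves},\qquad \dim w^-\ge\lfloor d/2\rfloor\ \text{ on high curves}.
\end{equation}
To change the critical values without creating new critical points, we need small cutoffs that are monotone along $V$.

\begin{lemma}\label{lem:monotone}
For each $\eps>0$, there are smooth functions $\Lambda^\pm:S^n\times[0,1]\to[0,1]$ with $\Norm{\Lambda^\pm}_{W^{1,p}}<\eps$ and $V\Lambda^-\le0\le V\Lambda^+$, such that $(\Lambda^-,\Lambda^+)=(1,0)$ near the low curves and $(\Lambda^-,\Lambda^+)=(0,1)$ near the high curves.
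\end{lemma}
\begin{proof}
We construct $\Lambda^-$. The construction of $\Lambda^+$ is the same, with $(-f,-V)$ in place of $(f,V)$ and with the roles of low and high exchanged.

The field $V$ does not differentiate in $t$. Using a partition of unity in $t$ that is independent of $\eps$, we may therefore work over a compact interval $J$ on which each critical value varies by less than $\rho^2/2$. List the low curves $c_1,c_2,\dots$ by increasing critical value at one time in $J$.

Let $\phi_\tau$ be the flow of $V$ on $S^n\times J$, and let $Z_k=\{|w^-|=\rho,\ w^+=0,\ t\in J\}$ in the chart of $c_k$. The backward orbit of a point of $Z_k$ converges to a critical point. That point is low, by Proposition~\ref{prop:cerf}(b). Its value is at least $\rho^2$ below that of $c_k$ at the same time. Hence it lies on one of $c_1,\dots,c_{k-1}$.

We argue by induction, starting with $\Lambda=0$. Suppose that $\Lambda$ is smooth, $0\le\Lambda\le1$ and $V\Lambda\le0$, and that $\Lambda=1$ near $c_1,\dots,c_{k-1}$ and $\Lambda=0$ near the high curves. The interior $U$ of $\{\Lambda=1\}$ in $S^n\times J$ is invariant under the backward flow. Every backward orbit from $Z_k$ enters $U$. By compactness, there are $\tau>0$ and $0<r<\rho$ such that
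\[
\phi_{-\tau}(E)\subset U,\qquad E=\{\rho-r\le|w^-|\le\rho,\ |w^+|\le r,\ t\in J\}.
\]

Choose a smooth $\alpha$ with values in $[0,1]$, equal to $1$ on $[0,\rho-r]$ and to $0$ near $\rho$. Take $\zeta(w^+)$ from Lemma~\ref{lem:cutoff}, supported in $\{|w^+|<r\}$. That lemma applies by \eqref{eqn:range} and \eqref{eqn:codim}. Put
\[
\chi_0=\alpha(|w^-|)\,\zeta(w^+),\qquad \chi=\chi_0\circ\phi_\tau,\qquad \Lambda'=1-(1-\Lambda)(1-\chi),
\]
where $\chi_0$ is extended by zero outside the chart. For index zero, $Z_k$ and $E$ are empty and $\chi_0=\zeta$.

Outside $E$ we have $V\chi_0\le0$, because $\zeta$ is radially nonincreasing. Therefore $V\chi\le0$ outside $U$. Since $\Lambda=1$ on $U$, it follows that
\[
V\Lambda'=(1-\chi)V\Lambda+(1-\Lambda)V\chi\le0
\]
everywhere. The flow fixes the critical curves, so $\Lambda'=1$ near $c_1,\dots,c_k$ and $\Lambda'=0$ near the high curves. Finally,
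\[
\Norm{\Lambda'}_{W^{1,p}}\le\Norm{\Lambda}_{W^{1,p}}+C\Norm{\zeta}_{W^{1,p}},
\]
where $C$ depends on $\tau$, $\alpha$ and the chart, but not on $\zeta$. Since $\zeta$ is chosen last, each of the finitely many steps adds as little as we wish to the norm.
\end{proof}

\begin{proposition}\label{prop:dense}
Under \eqref{eqn:range}, transported functions are dense in $W^{1,p}(\Omega)$.
\end{proposition}
\begin{proof}
It suffices to approximate a function $f$ given by Lemma~\ref{lem:morse}. Let $R=\sup|f|$ and
\[
g=f+(2R+3)(\Lambda^+-\Lambda^-).
\]
Then $|g|\ge R+3$ near the critical curves of $f$, and $Vg\ge Vf>0$ off them. Choose a smooth $\vartheta:\bR\to\bR$ that is the identity on $[-R,R]$ and has derivative supported in $[-R-1,R+1]$. Choose a smooth $\omega$ that equals $1$ on $[-R-1,R+1]$ and is supported in $[-R-2,R+2]$. Define
\[
F=\vartheta(g),\qquad v=-\omega(g)\,\frac{\partial_tg}{Vg}\,V ,
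\]
with $v=0$ on the critical curves. The field $v$ is smooth and vanishes near these curves. One of them is $\{\infty\}\times[0,1]$, so $v$ has compact support in $\bR^n\times[0,1]$. Moreover,
\[
\partial_tF+v\cdot\nabla_zF=\vartheta'(g)\,(1-\omega(g))\,\partial_tg=0 .
\]
Thus $F$ is transported. Since $\vartheta(f)=f$ and $\vartheta',\vartheta''$ are bounded, we have
\[
\Norm{F-f}_{W^{1,p}(\Omega)}\le C\Norm{g-f}_{W^{1,p}(\Omega)}\le C'\eps,
\]
with constants independent of $\eps$.
\end{proof}

Combining the preceding results, we obtain the main theorem.

\begin{theorem}\label{thm:main}
Let $D\subset\bR^d$ be a bounded Lipschitz domain and $1\le p<\infty$. ReLU networks of width $N$ and arbitrary depth are dense in $W^{1,p}(D)$ if and only if
\[
N\ge d+1,\qquad\text{or}\qquad N=d\ \text{ and }\ \max\{p,2\}\le\lfloor d/2\rfloor .
\]
In particular, the minimum width in $H^1(D)$ is $d+1$ for $d\le3$ and $d$ for $d\ge4$.
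\end{theorem}
\begin{proof}
Necessity is Proposition~\ref{prop:lower}. For sufficiency, scale $D$ into $\Omega$, and recall that restrictions of smooth functions on $\bR^d$ are dense in $W^{1,p}(D)$. Corollary~\ref{cor:dplus1} gives the first case. Propositions~\ref{prop:transport} and~\ref{prop:dense} give the second.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also holds for softplus, ELU, and leaky ReLU with slope in $(0,1)$. Proposition~\ref{prop:lower} uses only that the activation is nondecreasing and locally Lipschitz. For the upper bounds, rescaling the first two activations, or iterating the third, gives networks $\sigma_k$ of width one with $\sigma_k(u)\to\sigma(u)$ in $\cX$ for each $u\in\cX$. By Lemma~\ref{lem:continuity}, we can replace the layers of a ReLU network one at a time, starting from the input.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have determined the minimum width of scalar ReLU networks in every $W^{1,p}$ with $p<\infty$. The two directions meet at $p=\lfloor d/2\rfloor$ for the same reason. Above this exponent, the Sobolev norm controls a function on both members of a linked pair of spheres. At or below it, and for $d\ge4$, every critical value can be moved away through a set of zero capacity.

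We have also answered the question of minimal width raised in \cite{skh} for dimension-independent algebraic $H^1$ rates on $\sB^s$, $s>1$. In high dimensions, width $d-1$ is not universal, width $d$ is universal but subject to the curse of dimensionality, and width $d+1$ avoids the curse.

Several questions remain. We do not know whether the exponent $1/3$ in Theorem~\ref{thm:rate} is optimal, or whether width $d+1$ gives an algebraic rate on all of $\sB^{1,\log}$ in high dimensions. The proof at width $d$ gives no upper bound on the depth. Neither construction controls the size of the weights. Vector-valued targets would require an analogue of Proposition~\ref{prop:dense} for maps, whose singularities are more complicated than those of functions.

\end{document}
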